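# Steklov eigenvalues on suitable polygons determine the index of refraction of an enclosed scatterer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a uniqueness theorem for the Steklov eigenvalue problem in two-dimensional inverse scattering. The problem is posed on a polygon that has a short side whose two angles satisfy an explicit rational independence condition, one of them exceeding $\pi/2$. The index of refraction is bounded and complex valued, and it equals 1 near the boundary and near a circular sector on that side. The wavenumber is fixed, and the Dirichlet problem is assumed uniquely solvable. We show that the Steklov eigenvalues, counted with algebraic multiplicity, determine the index. This remains true if finitely many eigenvalues are lost and the others are known only up to errors decaying faster than every power, which is impossible on smooth domains. Every polygon enclosing the scatterer meets the geometric conditions after an arbitrarily small corner is cut off in a suitable direction.

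## 1. Introduction

Steklov eigenvalues were introduced into inverse scattering by Cakoni, Colton, Meng and Monk [4] as target signatures. They can be obtained from scattering data at one wavenumber, also for absorbing media, and the domain on which they are defined may be chosen freely around the scatterer. Liu, Sun and Turner [17] analyse their finite element approximation. Zhang, Bi and Yang [21], whose paper is our starting point, give a multigrid correction scheme for computing them on polygons.

The purpose of these computations is to learn about the index of refraction. Liu, Liu and Sun [16] and Harris [11] estimate a few parameters of the index from a few eigenvalues, and [16] notes that the relation between the index and the eigenvalues is largely unknown. We know of no published theorem that recovers a general index from them. On a smooth domain their asymptotics cannot do so: two real indices equal to 1 near the boundary have eigenvalues differing by $O(j^{-\infty})$, by [10, Lemma 2.1].

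Corners change this picture. Eigenvalue asymptotics on polygons are established in [15, 8], and [14] uses them to recover information on sides and angles. Closest to our work, Galkowski and Wang [9] construct curvilinear polygons on which moving an interior hole shifts infinitely many eigenvalues by at least an inverse power of their size.

In this paper we show that two corners can carry the whole medium into the asymptotics of the spectrum. Let the polygon satisfy the angle condition (A1) and the sector condition (A2) of Section 2. Consider two bounded complex indices that equal 1 near the boundary and near that sector, and whose Dirichlet problems are uniquely solvable. Theorem 6.1 says that they coincide as soon as their eigenvalues agree to infinite order. The same polygon serves for all such indices and wavenumbers, and no condition is placed on the ascent of the eigenvalues. The theorem concerns uniqueness only, and we prove no stability estimate.

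The eigenvalues give a determinant of Robin problems, which we expand in the Dirichlet limit (Sections 3 and 4). The expansion contains a power series that records multiple diffraction at one corner of a wave coming from the next. The main new step (Section 5) recovers an infinite matrix from the late coefficients of this one scalar series. That matrix gives the Cauchy data, and the theorem of [3, 2] finishes the proof. Several tools are classical: exact wedge solutions [19, 18], matched expansions [12] (see [5] for a Robin problem), Darboux's method, and the dominance of the largest part in products of factorially divergent series [1].

Constants $C$ may change from line to line, and $a\lesssim b$ stands for $a\le Cb$. We write $[x^i]F$ for the coefficient of $x^i$ in $F$. The superscript $T$ denotes transposition without complex conjugation.

## 2. Preliminary

Let $\Omega\subset\mathbb R^2$ be a bounded, simply connected Lipschitz polygon with vertices $O_1,\dots,O_J$ and interior angles $\theta_i$. Put $\mu_i=\pi/\theta_i$. For fixed $k>0$ the Steklov eigenvalue problem is
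$$\Delta u+k^2n(x)u=0\ \text{ in }\Omega,\qquad \partial_\nu u+\lambda u=0\ \text{ on }\partial\Omega. \tag{2.1}$$
Let $O_1O_2$ be a side. Denote by $\Sigma$ the closed circular sector with apex $O_1$ and radius $|O_1O_2|$ that fills the interior angle at $O_1$. We assume:

**(A1)** If $(a,b)\in\mathbb Z^2\setminus\{0\}$, then $a\mu_1+b\mu_2\notin\mathbb Q+\mathbb Q\mu_3+\dots+\mathbb Q\mu_J$.

**(A2)** $\theta_2>\pi/2$. The sector $\Sigma$ lies in $\overline\Omega$, meets $\partial\Omega$ only along its two radii, and contains no vertex other than $O_1$ and $O_2$.

We call $n\in L^\infty(\Omega;\mathbb C)$ *admissible* if $\operatorname{supp}(n-1)$ is a compact subset of $\Omega\setminus\Sigma$ and $\Delta u+k^2nu=0$ has no nonzero solution in $H^1_0(\Omega)$.

A dilation multiplies $k$ and all eigenvalues by one constant, so we take $|O_1O_2|=1$. At $O_i$ we use polar coordinates $(r,\vartheta)$, $0<\vartheta<\theta_i$. At $O_1$ and $O_2$ the angle is measured from the side $O_1O_2$.

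For admissible $n$, let $G$ be the inverse of $-\Delta-k^2n$ with the Dirichlet condition. Let $P$ be the Poisson operator and $\Lambda=\partial_\nu P$. The same operators for the Laplacian are written $G_0,P_0,\Lambda_0$. Since $G_0$ maps $L^2$ into $H^s$ for some $s>3/2$ (see [6]), the operator $P_0=-(\partial_\nu G_0)^T$ is bounded from $L^2(\partial\Omega)$ to $L^2(\Omega)$. So is $P=P_0+k^2GnP_0$, and
$$\Lambda=\Lambda_0-k^2P_0^TnP.$$
Here $\Lambda_0\ge0$ is selfadjoint with form domain $H^{1/2}(\partial\Omega)$. Hence, for large $t>0$, $R(t)=(\Lambda+t)^{-1}$ is Hilbert–Schmidt and $\|R(t)\|\le2/t$. The Steklov eigenvalues $\lambda_j$ are the eigenvalues of $-\Lambda$, which we always count with algebraic multiplicity. They satisfy $\operatorname{Re}\lambda_j\le C$ and $\sum_j(1+|\lambda_j|)^{-2}<\infty$.

Put $h=1/t$. The solution of $-(\Delta+k^2n)u=\varphi$, $u+h\partial_\nu u=g$ is
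$$u=G\varphi+PR(t)(P^T\varphi+tg),\qquad\text{so}\qquad \|u\|_{L^2(\Omega)}\lesssim\|\varphi\|_{L^2(\Omega)}+\|g\|_{L^2(\partial\Omega)} \tag{2.2}$$
uniformly for small $h$. When $g=0$ we write $u=G_h\varphi$.

Let $\tilde n$ be a second admissible index, whose associated objects carry a tilde. We call $n$ and $\tilde n$ *asymptotically isospectral* if, after deleting finitely many eigenvalues from each spectrum, the remaining ones can be enumerated so that
$$|\lambda_j-\tilde\lambda_j|\le C_L(1+|\lambda_j|)^{-L}\qquad\text{for all }j\text{ and every }L. \tag{2.3}$$

Fix an open set $D\Subset\Omega$ containing the supports of $n-1$ and $\tilde n-1$. Put
$$V=k^2(\tilde n-n),\qquad Q=V+V\tilde GV,\qquad K(h)=1_D(G_h-G)1_D.$$
Green's formula gives $\tilde\Lambda-\Lambda=-P^TQP$. By interior regularity $P$ maps $L^2(\partial\Omega)$ boundedly into $C(\overline D)$. Thus $1_DP$ is Hilbert–Schmidt and $\tilde\Lambda-\Lambda$ is of trace class. We can therefore define
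$$d(h)=\det\big(I+(\tilde\Lambda-\Lambda)R(t)\big)=\det\big(I-QK(h)\big). \tag{2.4}$$
For traces and determinants we refer to [20].

**Lemma 2.1.** *If $n$ and $\tilde n$ are asymptotically isospectral, then $\log d(h)\sim\sum_{l\ge1}d_lh^l$ as $h\to0^+$, with integer exponents only.*

**Proof.** We have $\log d\to0$ and $\partial_t\log d=\operatorname{tr}(\tilde R-R)$, so $\partial_t^2\log d=\operatorname{tr}R^2-\operatorname{tr}\tilde R^2$. Put
$$\Pi(t)=\sum_j\int_{\tilde\lambda_j}^{\lambda_j}\frac{dz}{t-z}+\sum_{\text{deleted}}\log(t-\tilde\lambda)-\sum_{\text{deleted}}\log(t-\lambda),$$
where the integrals are over segments. Lidskii's theorem shows that $\log d-\Pi$ is affine in $t$. On the segments $|t-z|\ge t/2$ for large $t$, and
$$\frac1{t-z}=\sum_{0\le l<L}\frac{z^l}{t^{l+1}}+\frac{z^L}{t^L(t-z)}.$$
By (2.3), $\sum_j|\lambda_j-\tilde\lambda_j|(1+|\lambda_j|)^L<\infty$ for every $L$. Hence $\Pi(t)\sim c\log t+\sum_{l\ge1}d_lt^{-l}$. An affine function equal to $-c\log t+o(1)$ must vanish, and then $c=0$. □

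We next introduce the quantities to be recovered. Let
$$\mathcal J_s(r)=r^s\sum_{j\ge0}\frac{(-k^2r^2/4)^j}{j!\,(s+1)\cdots(s+j)}$$
be the normalized Bessel function. For $m\ge1$ put
$$y_{i,m}=\mathcal J_{m\mu_i}(r)\sin m\mu_i\vartheta,\qquad y_{i,-m}=\frac1{m\pi}\mathcal J_{-m\mu_i}(r)\sin m\mu_i\vartheta.$$
The second function is defined only for $i=1,2$, where $\mu_i$ is irrational. Let $w$ be an $H^1$ solution of $\Delta w+k^2w=0$ near $O_i$ that vanishes on the sides. Separation of variables gives $w=\sum_{m\ge1}\ell_{(i,m)}(w)\,y_{i,m}$.

For $a=(i,m)$ and $b=(i',m')$ with $i,i'\in\{1,2\}$, define
$$v_a=\chi y_{i,-m}+G[\Delta,\chi]y_{i,-m},\qquad M_{ba}=\ell_b(v_a-\chi y_{i,-m}). \tag{2.5}$$
Here $\chi$ is a radial cutoff, equal to 1 near $O_i$ and supported in a sector at $O_i$ where $n=1$. The function $v_a$ solves the homogeneous Dirichlet problem with a prescribed singularity at $O_i$. It does not depend on $\chi$.

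Apply Green's formula outside small discs around the vertices, using $r(\mathcal J_{-s}\mathcal J_s'-\mathcal J_s\mathcal J_{-s}')=2s$. For $\varphi\in L^2$ with compact support in $\Omega$ this gives
$$\ell_a(G\varphi)=\int_\Omega v_a\varphi,\qquad M_{ab}=M_{ba}. \tag{2.6}$$
Since $\tilde v_a=v_a+GQv_a$, we also have
$$\tilde M_{ba}-M_{ba}=\ell_b(GQv_a). \tag{2.7}$$

Finally we recall two standard facts on a sector of opening $\pi/\mu$ (see [13, 6]). A *term of degree $s$* is $r^s$ times a polynomial in $\log r$ whose coefficients are smooth in $\vartheta$. Bounds and expansions in a sector are understood to hold together with all derivatives $(r\partial_r)^p\partial_\vartheta^q$.

**(K1)** If $F$ is a term of degree $s-2$ and $g$ has degree $s$, then the problem $\Delta w=F$, $w=g$ on the sides, is solved by a term of degree $s$. This term is unique if $s\notin\mu\mathbb Z$.

**(K2)** Suppose that, as $r\to0$, $w=O(r^b)$, while $r^2\Delta w$ and the boundary values of $w$ are $O(r^c)$. If $b<c'<c$, then up to $O(r^{c'})$, $w$ is a linear combination of the functions $r^{m\mu}\sin m\mu\vartheta$ with $m\in\mathbb Z$ and $b\le m\mu\le c'$. Inversion gives the corresponding statement at infinity.

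## 3. One corner

In this section we fix a vertex and omit its index. In the variable $\rho=r/h$ the Robin problem near the vertex becomes
$$\Delta U+h^2k^2U=0\ \text{ in }\mathcal K,\qquad U+\partial_\nu U=0\ \text{ on }\partial\mathcal K, \tag{3.1}$$
where $\mathcal K$ is the infinite sector of opening $\theta=\pi/\mu$. For $m\ge1$ put
$$\mathsf Y_{m,0,0}=\rho^{m\mu}\sin m\mu\vartheta,\qquad \mathsf Y_{-m,0,0}=\frac1{m\pi}\rho^{-m\mu}\sin m\mu\vartheta.$$
For $m\in\mathbb Z\setminus\{0\}$ and $j,l\ge0$, (K1) gives terms $\mathsf Y_{m,j,l}$ of degree $m\mu+2j-l$ with
$$\Delta\mathsf Y_{m,j,l}=-k^2\mathsf Y_{m,j-1,l},\qquad \mathsf Y_{m,j,l}=-\partial_\nu\mathsf Y_{m,j,l-1}\ \text{ on the sides}.$$
Terms with $j<0$ or $l<0$ are zero. Then $\mathsf Y_m=\sum_{j,l}h^{2j}\mathsf Y_{m,j,l}$ solves (3.1) formally. We denote its part with $j=0$ by $\mathsf Y_m^0$.

In the original variable put $Y_m=h^{m\mu}\mathsf Y_m(r/h,\vartheta)$. This is a formal series in integer powers of $h$. The coefficient of $h^l$ is a series of terms in $r$ of degrees $m\mu+2j-l$, each polynomial in $\log h$. Whenever $y_m$ was defined in Section 2, we choose the terms with $l=0$ so that the coefficient of $h^0$ is $y_m$.

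**Lemma 3.1.** *For every $m\ge1$ there is a formal solution $U_m=\sum_jh^{2j}U_m^j$ of (3.1), with $U_m^j\in H^1_{\rm loc}(\overline{\mathcal K})$, such that coefficientwise in $h^2$*
$$U_m\sim\mathsf Y_m+\sum_{m'\ge1}\mathsf S_{m'm}(h^2)\,\mathsf Y_{-m'}\qquad(\rho\to\infty). \tag{3.2}$$
*The $\mathsf S_{m'm}$ are formal power series.*

**Proof.** We use induction on $j$. Let $Z$ be the coefficient of $h^{2j}$ on the right of (3.2), with the still unknown $j$th coefficients of the $\mathsf S_{m'm}$ omitted. It formally solves $\Delta Z=-k^2U_m^{j-1}$ with the Robin condition. Subtract an asymptotic (Borel) sum of $Z$ supported away from the vertex. It remains to solve
$$-\Delta w=F,\qquad w+\partial_\nu w=g,$$
where $F$ and $g$ are locally square integrable and are $O(\rho^{-\infty})$, and to show that $w\sim\sum_{m'}\alpha_{m'}\mathsf Y^0_{-m'}$.

Integration along arcs gives
$$\int_{\mathcal K}\frac{|w|^2}{(1+\rho)^2}\lesssim\int_{\mathcal K}|\nabla w|^2+\int_{\partial\mathcal K}|w|^2,$$
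so the Lax–Milgram lemma provides $w$.

Rescale a region $\rho\asymp\rho_0$, with $\rho_0$ large, to unit size. The boundary condition becomes $w+\rho_0^{-1}\partial_\nu w=g$. Its local regularity estimates are uniform in $\rho_0$. Indeed, $g$ is removed by an extension that is constant along the normal near each side. The boundary term in the local energy identity is then nonnegative, tangential derivatives satisfy the same boundary condition, and the equation controls the remaining derivatives. Hence $w=O(1)$.

Suppose now that $w=O(\rho^{-a})$ with $a\ge0$. The boundary condition gives $w=O(\rho^{-a-1})$ on the sides. By (K2), we can subtract finitely many multiples of asymptotic sums of the $\mathsf Y^0_{-m'}$, with $a\le m'\mu\le a+\frac12$, and obtain a function that is $O(\rho^{-a-1/2})$. It again has rapidly decreasing data. Iteration gives the expansion. □

The induction can start from any $U_m^0$ with the stated properties. At $O_1$ and $O_2$ we start from the explicit solution of the next lemma. For irrational $\mu$ and $j,m\ge1$ put
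$$\mathsf s_j=\sin\pi j\mu,\qquad e_m=\prod_{\substack{1\le j\le m\\ j\text{ odd}}}\mathsf s_j\Big/\prod_{\substack{1\le j<m\\ j\text{ even}}}\mathsf s_j,\qquad c_m=\Gamma(1+m\mu)\,e_m. \tag{3.3}$$
Let $\kappa_j=1/(\mu\mathsf s_j)$ for even $j$ and $\kappa_j=0$ for odd $j$.

**Lemma 3.2.** *If $\mu$ is irrational, the $U_m^0$ can be chosen so that*
$$\mathsf S_{m'm}(0)=\kappa_{m+m'}c_mc_{m'}. \tag{3.4}$$

**Proof.** We use a function of Malyuzhinets type. For $-1<\operatorname{Re}s<\mu$ define
$$\log\Phi(s)=\int_0^\infty\frac{\cosh((2s+1-\mu)\xi)-1}{2\xi\sinh\xi\cosh\mu\xi}\,d\xi.$$
For $0<\operatorname{Re}s<\mu$ we have the classical integral
$$\int_0^\infty\frac{\sinh((2s-\mu)\xi)}{\xi\cosh\mu\xi}\,d\xi=\log\tan\frac{\pi s}{2\mu}.$$
It gives
$$\Phi(s)=\tan\frac{\pi s}{2\mu}\;\Phi(s-1). \tag{3.5}$$
Thus $\Phi$ extends meromorphically. With $j,l\ge0$, its poles are $(2j+1)\mu+l$ and $-2j\mu-l-1$, and its zeros are $(2j+2)\mu+l$ and $-(2j+1)\mu-l-1$. All are simple.

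Put $y=\operatorname{Im}s$. Then $\operatorname{Re}\log\Phi(s)$ differs by a bounded amount from $\int_0^\infty(\cos2y\xi-1)(2\xi^2)^{-1}d\xi=-\pi|y|/2$. With (3.5), this gives $|\Phi(s)|\asymp e^{-\pi|y|/2}$ for $|y|\ge1$ in every vertical strip.

By (3.5), $\Phi(s)\Phi(s+\mu)\sin\pi s$ has period 1. It is holomorphic for $-1<\operatorname{Re}s\le0$ and bounded, so it is a nonzero constant. Therefore
$$\Phi(s+2\mu)=\frac{\sin\pi s}{\sin\pi(s+\mu)}\,\Phi(s). \tag{3.6}$$

Let $\epsilon\in\{0,1\}$ be the parity of $m$, and let $\equiv$ denote congruence modulo 2. Put
$$\Psi(s)=\frac{\Phi(s+\epsilon\mu)}{\Gamma(1+s)\sin\pi(s-m\mu)},\qquad\text{so that}\qquad \Psi(s-1)=-s\cot\frac{\pi(s+\epsilon\mu)}{2\mu}\,\Psi(s).$$
The function $\Psi$ decays exponentially in vertical strips. Its poles are simple and form the two sets
$$\mathcal P_-=\{m\mu-l,\ -m'\mu-l:\ l\ge1,\ m'\ge1,\ m'\equiv m\},$$
$$\mathcal P_+=\{m'\mu+l:\ l\ge0,\ m'\ge0,\ m'\not\equiv m\}.$$
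Take an upward contour $\mathcal C$, vertical outside a bounded set, with $\mathcal P_-+1$ on its left and $\mathcal P_+$ on its right. Define
$$U=\int_{\mathcal C}\Big[\Psi(s)\cos s\vartheta+\Psi(s-1)\frac{\sin s\vartheta}{s}\Big]\rho^s\,ds.$$
If $\epsilon=1$, the bracket equals $\Psi(s)\cos(s(\theta/2-\vartheta))/\cos(s\theta/2)$. If $\epsilon=0$, the cosines are replaced by sines. So the integral converges with all derivatives, and $U$ is harmonic and is even or odd about the bisector.

At $\vartheta=0$ we have $U=\int_{\mathcal C}\Psi\rho^sds$ and $\partial_\nu U=-\int_{\mathcal C-1}\Psi\rho^sds$. Both contours separate $\mathcal P_-$ from $\mathcal P_+$, so the Robin condition holds. Shifting $\mathcal C$ to the right shows that $U$ is a constant plus $O(\rho^\delta)$ at the vertex, for some $\delta>0$. Hence $U\in H^1_{\rm loc}(\overline{\mathcal K})$.

Shifting $\mathcal C$ to the left gives an expansion at infinity with degrees $m\mu-l$ and $-m'\mu-l$, where $m'\equiv m$ and $l\ge0$. By the uniqueness in (K1), it is a combination of $\mathsf Y_m^0$ and these $\mathsf Y^0_{-m'}$. At $s=m\mu$ and $s=-m'\mu$ the residue of the integrand is $-\frac{2\mu}\pi\Psi(s)\rho^s\sin s\vartheta$. Iterating (3.6) gives
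$$\Phi'((m+\epsilon)\mu)=\frac{\pi\Phi(0)}{e_m},\qquad \mathsf s_{m'}\,\Phi((\epsilon-m')\mu)=\Phi(0)\,e_{m'}.$$
With the reflection formula for $\Gamma$, we obtain
$$\Psi(m\mu)=\frac{\Phi(0)}{c_m},\qquad \Psi(-m'\mu)=-\frac{\Phi(0)\,c_{m'}}{\pi m'\mu\,\mathsf s_{m+m'}}.$$
After normalizing $U$, the coefficient of $\mathsf Y^0_{-m'}$ is $-m'\pi\Psi(-m'\mu)/\Psi(m\mu)$. This is (3.4). □

## 4. Expansion of the determinant on the polygon

In this section we join the corner solutions. Put $x_i=h^{\mu_i}$ and $E=\mathbb N_0+\sum_i\mathbb N_0\mu_i$. We call an exponent *pure* if it lies in $\mathbb N_0\mu_1+\mathbb N_0\mu_2$.

By (A1), a monomial $h^lx_1^{m_1}\cdots x_J^{m_J}$ has a pure exponent only if $l=m_3=\dots=m_J=0$. In that case the exponent determines $(m_1,m_2)$. So taking the pure part of a series amounts to setting the formal variables $h,x_3,\dots,x_J$ equal to zero, and it respects products.

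Let $S=S_1\oplus S_2$, where $S_i$ has the entries $\kappa_{m+m'}c_mc_{m'}x_i^{m+m'}$ formed with $\mu=\mu_i$. Modulo any fixed degree in $x_1,x_2$, only finitely many entries of $S$ are nonzero. The inverses and determinants below are therefore well defined formal power series.

**Lemma 4.1.** *In trace norm, $K(h)$ has an asymptotic expansion in the powers $h^\gamma$, $\gamma\in E\setminus\{0\}$, with coefficients polynomial in $\log h$. Its pure part is*
$$\varphi\mapsto\sum_{a,b}v_a|_D\,\big[(I-SM)^{-1}S\big]_{ab}\,\ell_b(G\varphi),\qquad \varphi\in L^2(D). \tag{4.1}$$

**Proof.** *Step 1: a Dirichlet problem with singular data.* Let $g$ be smooth on the open sides, with expansions at the vertices. At each $O_i$, let $Z_i$ be a series of terms, with degrees tending to $+\infty$, that formally solves $(\Delta+k^2)Z_i=0$ and equals $g$ on the sides. We claim that there is a unique $v$, of class $H^1$ away from the vertices, such that
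$$-(\Delta+k^2n)v=\varphi,\qquad v|_{\partial\Omega}=g,\qquad v\sim Z_i+\sum_{m\ge1}\alpha_{i,m}y_{i,m}\ \text{ at each }O_i$$
for some constants $\alpha_{i,m}$.

To see this, subtract asymptotic sums of the $Z_i$ and an extension of the remaining boundary data that is flat at the vertices. Then apply $G$. The resulting $w\in H^1_0$ satisfies $(\Delta+k^2)w=O(r^\infty)$. Hardy's inequality and local regularity give $w=O(1)$, and repeated use of (K2) expands $w$ in the $y_{i,m}$.

If $\varphi=g=0$ and all degrees are positive, then $v\in H^1_0$, so $v=0$. This proves uniqueness. It also shows that $v$ depends linearly on $\varphi$, $g$ and the finitely many terms of the $Z_i$ of degree at most 0. In particular, if $g$ and each term of the $Z_i$ are polynomial in a parameter, then so are $v$ and each $\alpha_{i,m}$.

*Step 2: outer series.* Treat $\log h$ as such a parameter. We construct series $w_\varphi$ and $w_a$ in integer powers of $h$, where now $a=(i,m)$ with $1\le i\le J$. They formally solve the Robin problem with sources $\varphi$ and $0$ respectively, and at every vertex $O_{i'}$ they satisfy
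$$w_\varphi\sim\sum_{m'\ge1}\mathbf F_{(i',m')}(h)\,Y_{i',m'},\qquad w_a\sim\delta_{ii'}Y_{i,-m}+\sum_{m'\ge1}\mathbf M_{(i',m'),a}(h)\,Y_{i',m'}.$$
The coefficient of $h^l$ comes from Step 1. Its boundary value is minus the normal derivative of the preceding coefficient. The series $Z_{i'}$ is the coefficient of $h^l$ on the right, with the unknown $l$th coefficients of $\mathbf F$ or $\mathbf M$ omitted. Step 1 then supplies these unknowns.

For $a,b$ belonging to $O_1$ or $O_2$, the coefficients of $h^0$ in $w_\varphi$, $\mathbf F_b$, $w_a$ and $\mathbf M_{ba}$ are $G\varphi$, $\ell_b(G\varphi)$, $v_a$ and $M_{ba}$.

*Step 3: matching.* Let $\mathbf S$ be block diagonal, with entries $x_i^{m+m'}\mathsf S_{m'm}(h^2)$ in the block of $O_i$. Solve
$$A=\mathbf F+\mathbf MB,\qquad B=\mathbf SA$$
by the formal Neumann series $B=(I-\mathbf S\mathbf M)^{-1}\mathbf S\mathbf F$. Put
$$u^{\rm out}=w_\varphi+\sum_aB_aw_a=\sum_{\gamma\in E}h^\gamma u_\gamma,$$
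$$u_i^{\rm in}=\sum_mA_{(i,m)}x_i^m\,U_{i,m}(r/h,\vartheta)=\sum_{\beta\in E}h^\beta\mathcal U_{i,\beta}(r/h,\vartheta).$$
The coefficients are polynomial in $\log h$, with degrees bounded independently of $\varphi$. Expanding the first series as $r\to0$, or the second as $r/h\to\infty$, gives the same double series
$$\sum_{m\ge1}\big(A_{(i,m)}Y_{i,m}+B_{(i,m)}Y_{i,-m}\big).$$
Since $x_i^m$ divides $B_{(i,m)}$, its terms have the form $(h/r)^\gamma r^\beta$ with $\gamma,\beta\in E$, up to angular and logarithmic factors. There are finitely many terms for each pair $(\gamma,\beta)$. Those with a given $\gamma$ form the expansion of $h^\gamma u_\gamma$, and those with a given $\beta$ form that of $h^\beta\mathcal U_{i,\beta}$.

Truncate the outer series at $\gamma\le L$ and the inner series at $\beta\le L$. Join them by radial cutoffs varying in $\sqrt h\le r\le2\sqrt h$. Up to powers of $|\log h|$, the residuals are as follows.

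- In the transition region, both truncations differ by $O(h^{L/2})$ from the part of the double series with $\gamma,\beta\le L$. The cutoffs thus produce an interior residual $O(h^{L/2-1})$. Being radial, they produce no boundary residual.
- The outer truncation solves the differential equation exactly. Its boundary residual is the sum of $h^{\gamma+1}\partial_\nu u_\gamma$ over $L-1<\gamma\le L$. This is $O(h^{L/2})$ for $r\ge\sqrt h$.
- The inner truncation satisfies the boundary condition exactly. Its interior residual is the sum of $k^2h^\beta\mathcal U_{i,\beta}$ over $L-2<\beta\le L$. This is $O(h^{L/2-1})$ in $L^2(r\le2\sqrt h)$.

By (2.2), the joined function differs from $G_h\varphi$ by $O(h^{L/2-2})$ in $L^2(\Omega)$. Fix an open set $D'$ with $D\Subset D'\Subset\Omega$. Since $L$ is arbitrary, $G_h\varphi\sim u^{\rm out}$ in $L^2(D')$.

*Step 4: trace norm.* By the uniform boundedness principle, applied to the successive remainders, the coefficients are bounded linear functions of $\varphi$ and the expansion holds in operator norm. The range of $G_h-G$, and hence of each of its coefficients, lies in the closed subspace of $L^2(D')$ of solutions of $\Delta u+k^2nu=0$. Restriction from this subspace to $L^2(D)$ is of trace class, being a product of two Hilbert–Schmidt restrictions. This gives the expansion of $K(h)$ in trace norm. The pure part of $u^{\rm out}-G\varphi$ is (4.1), by Step 2 and Lemma 3.2. □

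Define the vector $f$ and the symmetric matrix $H$ by
$$f_m=M_{(1,m),(2,1)},\qquad H_{mm'}=M_{(1,m),(1,m')}.$$

**Theorem 4.1.** *If $n$ and $\tilde n$ are asymptotically isospectral, then, as formal power series in $x_1$,*
$$f^TS_1(I-HS_1)^{-1}f=\tilde f^TS_1(I-\tilde HS_1)^{-1}\tilde f. \tag{4.2}$$

**Proof.** We have $\log d=-\sum_{p\ge1}p^{-1}\operatorname{tr}(QK)^p$. By Lemma 4.1 and (2.7), this has an asymptotic expansion with pure part
$$-\sum_{p\ge1}\frac1p\operatorname{tr}\big[(I-SM)^{-1}S(\tilde M-M)\big]^p=\log\frac{\det(I-S\tilde M)}{\det(I-SM)}.$$
Positive integers are not pure, so Lemma 2.1 shows that the two determinants are equal.

Modulo $x_2^3$, the only nonzero entry of $S_2$ is its first one, $\tau x_2^2$, and $\tau\ne0$ by (3.4). The Schur complement formula gives, modulo $x_2^3$,
$$\det(I-SM)=\det(I-S_1H)\Big(1-\tau x_2^2\big[M_{(2,1),(2,1)}+f^TS_1(I-HS_1)^{-1}f\big]\Big).$$
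Compare the coefficients of $x_2^0$ and $x_2^2$ for the two indices. The square brackets agree, and removing their constant terms gives (4.2). □

## 5. One recovery step

In this section we show that (4.2) forces $H=\tilde H$. We write $\mu=\mu_1$ and $x=x_1$, and form (3.3) with this $\mu$. Let $\mathcal A$ be the space of sequences $b=(b_m)_{m\ge1}$ that have an expansion
$$b_m\sim\sum_{j\ge-1}\sum_{l\ge0}b^{j,l}\,m^{-1-j\mu_2-l}\qquad(m\to\infty).$$
Put $\sigma(b)=b^{-1,0}$. Since $\mu_2<2$, such sequences are $O(m)$.

**Lemma 5.1.** *The vector $f$ lies in $\mathcal A$, and $\sigma(f)$ is nonzero and independent of $n$. Every column $b$ of $H$ lies in $\mathcal A$ and has $\sigma(b)=0$. Moreover,*
$$|H_{mm'}|\lesssim\frac{m^2m'^2}{|\mathsf s_m\mathsf s_{m'}|}. \tag{5.1}$$

**Proof.** Let $a=(2,1)$ or $a=(1,m')$. In the polar coordinates at $O_1$, for $0<r<1$,
$$\frac2{\theta_1}\int_0^{\theta_1}v_a(r,\vartheta)\sin m\mu\vartheta\,d\vartheta=M_{(1,m),a}\,\mathcal J_{m\mu}(r)+\delta_{a,(1,m)}\frac{\mathcal J_{-m\mu}(r)}{m\pi}. \tag{5.2}$$
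Near $O_2$ we have $|v_a|\lesssim\vartheta^{-\mu_2}$. Since $\mu_2<2$, dominated convergence extends (5.2) to $r=1$.

By (A2) and admissibility, $v_a(1,\cdot)$ is smooth on $(0,\theta_1]$. By reflection it has a smooth odd extension across $\theta_1$. So only $\vartheta=0$ contributes to the expansion of the integral as $m\to\infty$.

In the polar coordinates at $O_2$, the point $(1,\vartheta)$ has radius $2\sin(\vartheta/2)$ and angle $(\pi-\vartheta)/2$. Hence $v_a(1,\vartheta)$ has a differentiable expansion in the powers $\vartheta^{j\mu_2+l}$, $l\ge0$. For $a=(1,m')$ only $j\ge1$ occurs. For $a=(2,1)$ the value $j=-1$ also occurs, and the leading term is $\pi^{-1}\sin(\pi\mu_2/2)\,\vartheta^{-\mu_2}$.

A power $\vartheta^s$ with $s>-2$, $s\neq-1$, contributes $\Gamma(s+1)\cos(\pi s/2)(m\mu)^{-s-1}$ to the sine integral (see [7]; integrate by parts once if $s<-1$). Also $\mathcal J_{m\mu}(1)$ has an expansion in powers of $1/m$ with leading term 1. This proves the assertions on $\mathcal A$, with
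$$\sigma(f)=\frac{\mu^{\mu_2}}{\pi\,\Gamma(\mu_2)}.$$

To prove (5.1), choose in (2.5) a cutoff that falls from 1 to 0 in $1-\frac1{2m'}\le r\le1-\frac1{4m'}$. The products $(1-m'\mu)\cdots(j-m'\mu)$ have modulus at least $\frac12\operatorname{dist}(m'\mu,\mathbb Z)$. So $y_{1,-m'}$ and its gradient are $O(1/|\mathsf s_{m'}|)$ for $1-\frac1{2m'}\le r\le1$. On the arc $r=1$ we have $v_{(1,m')}=G[\Delta,\chi]y_{1,-m'}$, whose $L^2$ norm there is $O(m'^2/|\mathsf s_{m'}|)$. Now (5.2) gives (5.1) for all $m'$ and all large $m$. Symmetry covers all but finitely many of the remaining entries. □

We must also control the small divisors $\mathsf s_j$. Call an even integer $N$ *good* if $q/4\le N\le q/2$ for the denominator $q$ of some continued fraction convergent of $\mu$. Long orbit segments of an irrational rotation become dense. Hence
$$\text{for every }y\in\mathbb R\text{ there are good }N\to\infty\text{ with }N\mu\to y\pmod 2. \tag{5.3}$$

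**Lemma 5.2.** *Fix $\eta>0$ and put $W(m)=(2N/m)^{\eta m}$. Uniformly for good $N$, $1\le m\le N$ and $1\le p<N$,*
$$|\mathsf s_m|^{-1}\lesssim N,\qquad |\mathsf s_m|^{-1}+|e_m|\lesssim W(m),\qquad |e_{N-p}/e_N|\lesssim N\,W(p).$$

**Proof.** Let $\|y\|=\operatorname{dist}(y,\mathbb Z)$. The best approximation property of convergents gives
$$\|j\mu\|\ge\frac1{2q}\ge\frac1{8N}\qquad(0<|j|\le N). \tag{5.4}$$
This proves the first bound.

Take a small $\eta'>0$. Choose $0<\delta\le1/16$ so that $\|j\mu\|\ge2\delta$ for $1\le j\le1/\eta'$. Write
$$\log|\sin\pi y|=g(y)-\log^+(\delta/\|y\|),$$
where $g$ is continuous and has period 1. Let $\mathcal B\subset[1,N]$ be a block of at most $p$ consecutive integers, $p\le N$. Approximating $g$ by a trigonometric polynomial and summing geometric series, we get
$$\Big|\sum_{j\in\mathcal B}(-1)^jg(j\mu)\Big|\le C+\eta'p.$$

At most $1+\eta'p$ elements of $\mathcal B$ satisfy $\|j\mu\|<\delta$, and at most $\eta'p$ do so if $\mathcal B\subset[1,p]$. By (5.4), the $i$th smallest of the numbers $\|j\mu\|$ is at least $i/(16N)$. It therefore contributes at most $\log(N/i)$ to the sum below, and
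$$\sum_{j\in\mathcal B}\log^+\frac\delta{\|j\mu\|}\le\eta'p\log\frac{eN}{\eta'p}+\log N.$$
The last term can be omitted if $\mathcal B\subset[1,p]$. For small enough $\eta'$ we have
$$\eta'+\eta'\log\frac{eN}{\eta'p}\le\eta\log\frac{2N}p\qquad\text{for all }p\le N.$$

Now $\log|e_m|$ is an alternating sum of the $\log|\mathsf s_j|$ over a block in $[1,m]$. Likewise $\log|e_{N-p}/e_N|$ is such a sum over a block of length at most $p$. Finally, $-\log|\mathsf s_m|\le C+\sum_{j\le m}\log^+(\delta/\|j\mu\|)$. The remaining bounds follow. □

**Lemma 5.3.** *Let $H$ be any symmetric matrix that satisfies (5.1) and whose columns lie in $\mathcal A$ with $\sigma=0$. Let $f,b\in\mathcal A$, and put*
$$\phi=(I-HS_1)^{-1}f,\qquad \psi=(I-HS_1)^{-1}b,$$
$$\mathcal F=f^TS_1\psi,\qquad \Xi=\sigma(f)\psi+\sigma(b)\phi.$$
*If two such triples $(H,f,b)$ have the same scalar series $\mathcal F$, then they have the same vector series $\Xi$.*

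**Proof.** The coefficient $[x^N]\mathcal F$ is the sum of the products
$$f_{m_1}\,\kappa_{m_1+m_2}\,H_{m_2m_3}\,\kappa_{m_3+m_4}\cdots\kappa_{m_{2r-1}+m_{2r}}\,b_{m_{2r}}\prod_{i=1}^{2r}c_{m_i} \tag{5.5}$$
over all $r\ge1$ and all positive integers with $m_1+\dots+m_{2r}=N$. Let $N$ be good. In each product mark one largest index and write it as $m_*=N-p$. The other indices are at most $N/2$, and their sum is $p$.

*Step 1: large $p$ is negligible.* Stirling's formula gives
$$\frac{\prod_i\Gamma(1+m_i\mu)}{\Gamma(1+N\mu)}\le\prod_iCm_i^{1/2}(m_i/N)^{\mu m_i}.$$
Apply (5.1) and Lemma 5.2 with $\eta=\mu/32$, noting that $W(m+m')\le W(m)W(m')$. For the factor $1/\mathsf s_{m_*}$ and for the factor $\kappa$ containing $m_*$, use the bound $CN$. The modulus of (5.5), divided by $|c_N|$, is then at most
$$CN^6\prod_{i\ne*}Cm_i^3\,W(m_i)^4(m_i/N)^{\mu m_i}\le CN^6\prod_{i\ne*}\omega(m_i),\qquad \omega(m)=C(m/N)^{\mu m/2}.$$
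The last inequality uses $N/m_i\ge2$. Splitting the sum at $m=\sqrt N$, we find
$$\sum_{L\le m\le N/2}\omega(m)=O(N^{-\mu L/4})\qquad\text{for each fixed }L\ge1.$$
If $p>L^2$, then either there are more than $L$ unmarked indices or one of them exceeds $L$. The marked index, and an index exceeding $L$, each have at most $N$ possible positions. The sum over $r$ is dominated by a geometric series. So all products with $p>L^2$ together contribute $O(N^{8-\mu L/4})$ to $c_N^{-1}[x^N]\mathcal F$.

*Step 2: fixed $p$.* If $N>2p$, the largest index is unique. Cut each product at the factor $S_1$ that contains this index. Since $H$ and $S_1$ are symmetric, the products with this value of $p$ sum to
$$c_{N-p}\sum_{m=1}^p\kappa_{N-p+m}\,c_m\,[x^{p-m}]\big(\phi_{N-p}\psi_m+\psi_{N-p}\phi_m\big). \tag{5.6}$$
The vector $[x^0]\phi$ is $f$. For $i>0$, the vector $[x^i]\phi$ is a finite linear combination of columns of $H$, so it lies in $\mathcal A$ and has $\sigma=0$. The same holds for $\psi$, with $b$ in place of $f$. Moreover,
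$$\frac{e_{N-p}}{e_N}=\varrho_p(N\mu),\qquad \varrho_p(y)=\prod_{i=1}^{\lfloor p/2\rfloor}\frac{\sin\pi(y-2i\mu)}{\sin\pi(y-(2i-1)\mu)}.$$
The ratio $\Gamma(1+(N-p)\mu)/\Gamma(1+N\mu)$ is $(N\mu)^{-p\mu}$ times an expansion in $1/N$ with leading term 1.

Combining these facts with Step 1, we obtain
$$\frac{[x^N]\mathcal F}{c_N}\sim\sum_{p\ge1}\sum_{j\ge-1}\sum_{l\ge0}N^{-1-p\mu-j\mu_2-l}\,\Theta_{p,j,l}(N\mu). \tag{5.7}$$
This holds along every sequence of good $N\to\infty$ for which $N\mu$ converges modulo 2 to a point outside $\mathbb Z+\mu\mathbb Z$. The functions $\Theta_{p,j,l}$ do not depend on the sequence. They are meromorphic and 2-periodic, with poles in $\mathbb Z+\mu\mathbb Z$. From (5.6),
$$\Theta_{p,-1,0}(y)=\mu^{-p\mu-1}\varrho_p(y)\sum_{\substack{0\le i<p\\ i\text{ even}}}\frac{c_{p-i}\,[x^i]\Xi_{p-i}}{\sin\pi(y-i\mu)}. \tag{5.8}$$

*Step 3: comparison.* By (A1), the numbers $p\mu+j\mu_2+l$ are distinct. Only finitely many lie below any given bound. Suppose two triples have the same $\mathcal F$ but that some of their functions $\Theta_{p,j,l}$ differ. Take the least of these numbers for which this happens. Subtract the two expansions (5.7), multiply by $N^{1+p\mu+j\mu_2+l}$, and use (5.3). The two functions then agree at every real $y\notin\mathbb Z+\mu\mathbb Z$, which is a contradiction.

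Thus the functions (5.8) agree for every $p$. The functions $1/\sin\pi(y-i\mu)$ have disjoint sets of poles, so they are linearly independent. Hence $[x^i]\Xi_m$ is the same for both triples, for all $m\ge1$ and all even $i$. The odd coefficients vanish because $S_1$ is even in $x$. □

**Theorem 5.1.** *If admissible indices $n$ and $\tilde n$ satisfy (4.2), then $H=\tilde H$.*

**Proof.** By Lemma 5.1 we may apply Lemma 5.3 to $(H,f,f)$ and $(\tilde H,\tilde f,\tilde f)$. Since $\sigma(f)=\sigma(\tilde f)\ne0$, we get $\phi=\tilde\phi$. The constant terms give $f=\tilde f$. From $\phi=f+HS_1\phi$ and the corresponding identity for $\tilde n$, we then obtain
$$(H-\tilde H)S_1\phi=0.$$
Let $b$ be a column of $H-\tilde H$, so that $b\in\mathcal A$ and $\sigma(b)=0$. By symmetry,
$$f^TS_1(I-HS_1)^{-1}b=b^TS_1\phi=0.$$
Apply Lemma 5.3 again, now to $(H,f,b)$ and $(H,f,0)$. It gives $\sigma(f)(I-HS_1)^{-1}b=0$. Hence $b=0$. □

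## 6. Uniqueness for the inverse Steklov eigenvalue problem

We use the following extension of Bukhgeim's theorem [3], due to Blåsten, Imanuvilov and Yamamoto.

**Lemma 6.1.** *Let $X\subset\mathbb R^2$ be a bounded smooth domain and let $q_1,q_2\in L^p(X)$, $p>2$. Suppose that the $H^1(X)$ solutions of $\Delta u+q_1u=0$ and of $\Delta u+q_2u=0$ have the same set of Cauchy data on $\partial X$. Then $q_1=q_2$.*

**Proof.** See [2, Theorem 2.2]. □

**Theorem 6.1.** *Let $\Omega$ satisfy (A1) and (A2), let $k>0$, and let $n$ and $\tilde n$ be admissible. If they are asymptotically isospectral in the sense of (2.3), then $n=\tilde n$ almost everywhere. In particular, the eigenvalues of (2.1), counted with algebraic multiplicity, determine $n$ among all admissible indices.*

**Proof.** Theorems 4.1 and 5.1 give $H=\tilde H$. Choose smooth Jordan domains $X'\Subset X\Subset\Omega$ with $\overline D\subset X'$. The set $\Omega_0=\Omega\setminus\overline{X'}$ is connected, and $n=\tilde n=1$ there.

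For each $m$, the function $v_{(1,m)}-\tilde v_{(1,m)}$ is an $H^1$ solution of the Helmholtz equation in $\Omega_0$ and vanishes on $\partial\Omega$. All its coefficients at $O_1$ are zero. It therefore vanishes near $O_1$, and by analyticity throughout $\Omega_0$.

Let $\varphi\in L^2$ have compact support in $\Omega_0$. Then $(G-\tilde G)\varphi$ solves the Helmholtz equation in $\Omega_0$, and by (2.6) all its coefficients at $O_1$ vanish too. So
$$G\varphi=\tilde G\varphi\quad\text{in }\Omega_0. \tag{6.1}$$

Now let $u\in H^1(X)$ solve $\Delta u+k^2nu=0$. Take $\chi\in C_0^\infty(X)$ equal to 1 near $\overline{X'}$, and put $\varphi=-[\Delta,\chi]u$. Then $G\varphi=\chi u$. The function
$$\tilde u=(1-\chi)u+\tilde G\varphi$$
solves $\Delta\tilde u+k^2\tilde n\tilde u=0$ in $X$. By (6.1) it equals $u$ near $\partial X$. Exchanging $n$ and $\tilde n$, we see that the two sets of Cauchy data coincide. Lemma 6.1 gives $n=\tilde n$. □

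## 7. Examples

In this section we exhibit polygons that satisfy (A1) and (A2).

**Example 7.1 (a cut corner).** Take any bounded simply connected Lipschitz polygon and a compact subset of its interior that contains the scatterers. Cut off a vertex of angle $\alpha<\pi$ along a segment $O_1O_2$, with
$$\max\{\alpha,\pi/2\}<\theta_2<\pi,\qquad \theta_1=\pi+\alpha-\theta_2.$$
For $(a,b)\ne0$, the quantity $a\mu_1+b\mu_2$ is a nonconstant rational function of $\theta_2$. So (A1) holds for all but countably many directions of the cut. Seen from $O_2$, every other point of $\Sigma$ makes an angle less than $\pi/2$ with $O_2O_1$. Hence every sufficiently short cut satisfies (A2), and its sector avoids the given compact set.

**Example 7.2 (the square and the L-shaped domain).** These are two of the test domains of [21], and all their $\mu_i$ are rational. Cut off a sufficiently small right-angled corner with $\theta_1=2$ and $\theta_2=3\pi/2-2$, in radians. Then
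$$\mu_1=\frac\pi2,\qquad \mu_2=\frac{2\pi}{3\pi-4}.$$
A relation $a\mu_1+b\mu_2=c$ with rational coefficients gives $a\pi(3\pi-4)+4b\pi-2c(3\pi-4)=0$. Since $\pi$ is transcendental, $a=b=c=0$. So Theorem 6.1 applies to these explicit domains.

**Example 7.3 (triangles).** Every triangle with an obtuse angle at $O_2$ satisfies (A2). The functions $1$, $1/\theta_1$, $1/\theta_2$ and $1/(\pi-\theta_1-\theta_2)$ are analytic and linearly independent. Hence (A1) holds for almost every obtuse triangle.

**Example 7.4 (an angle condition is needed).** Cut a small corner off a square with $\theta_1=\theta_2=3\pi/4$. Then (A2) holds, but the domain is symmetric about a diagonal. An absorbing scatterer near the centre and its mirror image have the same Steklov eigenvalues. Thus (A1) cannot be omitted from Theorem 6.1.

## References

[1] E. A. Bender, An asymptotic expansion for the coefficients of some formal power series, J. London Math. Soc. (2) 9 (1975) 451–458.

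[2] E. Blåsten, O. Yu. Imanuvilov, M. Yamamoto, Stability and uniqueness for a two-dimensional inverse boundary value problem for less regular potentials, Inverse Probl. Imaging 9 (2015) 709–723; arXiv:1504.02207.

[3] A. L. Bukhgeim, Recovering a potential from Cauchy data in the two-dimensional case, J. Inverse Ill-Posed Probl. 16 (2008) 19–33.

[4] F. Cakoni, D. Colton, S. Meng, P. Monk, Stekloff eigenvalues in inverse scattering, SIAM J. Appl. Math. 76 (2016) 1737–1763.

[5] M. Costabel, M. Dauge, A singularly perturbed mixed boundary value problem, Comm. Partial Differential Equations 21 (1996) 1919–1949.

[6] M. Dauge, Elliptic Boundary Value Problems on Corner Domains, Lecture Notes in Math. 1341, Springer, 1988.

[7] A. Erdélyi, Asymptotic Expansions, Dover, 1956.

[8] J. Galkowski, M. Malagutti, R. P. T. Wang, Scattering for the Dirichlet-to-Neumann map and the Steklov spectrum, arXiv:2610.34588.

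[9] J. Galkowski, R. P. T. Wang, Lower bounds on Steklov eigenfunctions for a class of curvilinear polygons, arXiv:2610.31387.

[10] A. Girouard, L. Parnovski, I. Polterovich, D. A. Sher, The Steklov spectrum of surfaces: asymptotics and invariants, Math. Proc. Cambridge Philos. Soc. 157 (2014) 379–389.

[11] I. Harris, Approximation of the inverse scattering Steklov eigenvalues and the inverse spectral problem, arXiv:2006.10567.

[12] A. M. Il'in, Matching of Asymptotic Expansions of Solutions of Boundary Value Problems, Amer. Math. Soc., 1992.

[13] V. A. Kondrat'ev, Boundary problems for elliptic equations in domains with conical or angular points, Trans. Moscow Math. Soc. 16 (1967) 227–313.

[14] S. Krymski, M. Levitin, L. Parnovski, I. Polterovich, D. A. Sher, Inverse Steklov spectral problem for curvilinear polygons, arXiv:2004.03881.

[15] M. Levitin, L. Parnovski, I. Polterovich, D. A. Sher, Sloshing, Steklov and corners: asymptotics of Steklov eigenvalues for curvilinear polygons, Proc. London Math. Soc. 125 (2022) 359–487.

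[16] J. Liu, Y. Liu, J. Sun, An inverse medium problem using Stekloff eigenvalues and a Bayesian approach, arXiv:1903.05787.

[17] J. Liu, J. Sun, T. Turner, Spectral indicator method for a non-selfadjoint Steklov eigenvalue problem, arXiv:1804.02582.

[18] G. D. Malyuzhinets, Excitation, reflection and emission of surface waves from a wedge with given face impedances, Soviet Phys. Dokl. 3 (1958) 752–755.

[19] A. S. Peters, The effect of a floating mat on water waves, Comm. Pure Appl. Math. 3 (1950) 319–354.

[20] B. Simon, Trace Ideals and Their Applications, 2nd ed., Amer. Math. Soc., 2005.

[21] Y. Zhang, H. Bi, Y. Yang, A multigrid correction scheme for a new Steklov eigenvalue problem in inverse scattering, arXiv:1806.05788.
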